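\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dl}{\mathsf{dl}_K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\kl}{\mathrm{kl}}

\title{Learning a Randomized Spectral Risk Measure of Unknown Type from Pairwise Comparisons}
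\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized spectral risk measure (RSRM) describes a decision maker whose risk spectrum $\sigma(\cdot,s)$ depends on a random state $s$. Li, Tong and Xu introduced the model and asked how the type $s\mapsto\sigma(\cdot,s)$ and the distribution of $s$ can be learned efficiently. We study this question when each of $n$ pairwise comparisons is answered in a new, independent and unobserved state $s\in[0,1]^m$, and the type is an unknown Lipschitz map into $\mathscr{L}^1[0,1]$. For non-decreasing spectra bounded in some $\mathscr{L}^q$, $q>1$, we show that the minimax Kantorovich error for the law of the spectrum is $n^{-1/(2m+1)+o(1)}$. This is also the rate for the hardest known type, although the spectra range over an infinite dimensional set. If monotonicity is replaced by H\"older continuity of order $b\le1$, the rate is $n^{-1/(2m+1/b)+o(1)}$, so that for $b<1$ an unknown type has a polynomial cost. Both rates are attained in polynomial time by a questionnaire drawn in advance, whose lotteries have polynomially many outcomes. Adaptive questions cannot improve the exponents. The estimate provides a Kantorovich ambiguity set for the distributionally robust RSRM model which is built from choices alone.
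\end{abstract}

\noindent\textbf{Key words.} Randomized SRM, preference elicitation, minimax rate, Kantorovich ball, polynomial time algorithm

\section{Introduction}

A probability density $\sigma$ on $[0,1)$, called a risk spectrum, assigns to a bounded random loss $X$ with quantile function $F_X^\leftarrow$ the value
\[
\rho_\sigma(X)=\int_0^1F_X^\leftarrow(t)\sigma(t)\,dt .
\]
This is a distortion risk measure in the sense of the dual theory of choice \cite{Yaa87}. When $\sigma$ is non-decreasing, it is a spectral risk measure (SRM) \cite{Ace02}. SRMs are coherent, and they are the building blocks of Kusuoka's representation \cite{Kus01}. A single spectrum cannot describe a decision maker (DM) who gives different answers to the same question. Li, Tong and Xu \cite{LTX22} therefore let the spectrum depend on a random state $s$:
\[
\text{(RSRM)}\qquad \rho_{\sigma(\cdot,s)}(X)=\int_0^1F_X^\leftarrow(t)\sigma(t,s)\,dt .
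\]
They base decisions on the average of the RSRM (ARSRM), or on its worst average over an ambiguity set of distributions (DR-ARSRM).

The model has two ingredients, the \emph{type} $s\mapsto\sigma(\cdot,s)$ and the distribution of $s$. The Kantorovich ball of \cite[Section 3.1]{LTX22} and the error bound of \cite[Theorem 7.1]{LTX22} require a given type and a sample of states. A modeller will often have neither, and will see only which of two lotteries the DM prefers. How to learn the two ingredients efficiently is left open in the concluding section of \cite{LTX22}.

Several lines of work are related to this question. Preference robust optimization uses comparisons to restrict one fixed preference \cite{ArD15,WaX20}, and Liu, Liu and Wei \cite{LLW26} identify one distortion in a finite list from noisy answers. The closest statistical problem is the binary choice model with random coefficients. Gautier and Kitamura \cite{GaK13} and Gautier and Le Pennec \cite{GaL18} estimate a smooth density of the coefficients in a fixed finite dimension, with exponents that tend to zero as the dimension grows. For one scalar coefficient the problem is that of current status data, where the rate $n^{-1/3}$ is classical \cite{GrW92}. Ge et al.\ \cite{GHKV26} estimate moments of finite dimensional linear preferences from few comparisons per person, and Gandikota, Mazumdar and Pal \cite{GMP20} recover finite mixtures of sparse linear classifiers. General comparisons between the Kantorovich distance and its one-dimensional projections also deteriorate with the dimension; see Niles-Weed and Shkrob \cite{NWS26}. The dimension is the main obstacle here, because a step-like approximation of accuracy $\varepsilon$ to an unknown non-decreasing spectrum has about $1/\varepsilon$ parameters.

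In this paper, we determine the minimax exponents for learning the law of $\sigma(\cdot,s)$. This law contains all that choices can reveal about the two ingredients, since a relabelling of the states is unobservable. We assume that each question is answered in a new independent state and that the type is Lipschitz from $[0,1]^m$ into $\mathscr{L}^1[0,1]$. Theorem \ref{thm:main} gives the following Kantorovich errors after $n$ questions, up to factors $n^{o(1)}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
risk spectra & hardest known type & unknown type\\ \hline
non-decreasing, bounded in $\mathscr{L}^q$, $q>1$ & $n^{-1/(2m+1)}$ & $n^{-1/(2m+1)}$\\
H\"older of order $b\in(0,1]$ & $n^{-1/(2m+1)}$ & $n^{-1/(2m+1/b)}$
\end{tabular}
\end{center}
For spectra as in the first row and $N$ unknown states, $2\le N\le\sqrt n$, the error is $Nn^{-1/2+o(1)}$, without any separation condition. The rates for unknown types are attained in polynomial time. In the coherent case one procedure, whose only parameter is $n$, attains them for all $m$ and $N$.

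\begin{example}
An investor's SRM changes with one unobserved market index. The modeller does not know whether the investor uses CVaR, Gini's measure or an SRM with no closed form, nor how the index is distributed. Under the assumptions of the first row, $\varepsilon^{-3-o(1)}$ comparisons suffice to learn the law of the SRM to accuracy $\varepsilon$. For some known linear type, order $\varepsilon^{-3}$ comparisons are already necessary.
\end{example}

The method arranges the Haar coefficients of the spectrum in a binary tree. At each node we learn the joint law of short random summaries of the node and of its two children. These laws are then glued from the root downwards, in such a way that their errors add rather than multiply. Level $j$ has $2^j$ nodes, but monotonicity forces the total size of its coefficients to be about $2^{-j}$ at most. The two effects cancel, so that all levels need about the same number of questions.

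Several tools are borrowed. The summaries are Indyk's Cauchy sketches \cite{Ind06}, and recovery along a tree of blocks is reminiscent of recursive decoding in group testing \cite{NPR11}. At a single node we combine a multiscale transport bound, of the kind used in \cite{WeB19}, with a coarse-to-fine search in the spirit of \cite{KuM93}. A threshold density like ours is used for one-bit mean estimation in \cite{Luo26}. The lower bounds use the methods of Assouad and Fano \cite{Tsy09}, and the one for $N$ states is essentially the known bound for estimating a discrete distribution from one bit per sample \cite{HOW18}.

We use the following notation. The set $\{1,\dots,N\}$ is $[N]$, $|\cdot|$ is the Euclidean norm, and $\mathscr{P}(S)$ is the set of probability distributions on $S$. The Kantorovich distance $\dl(P,P')$ is the least expected distance between coupled samples of $P$ and $P'$. The underlying distance is $|x-x'|$ for vectors and $\|\sigma-\sigma'\|_1$ for spectra. The letter $C$ denotes absolute constants which may change from line to line.

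\section{Elicitation of random spectral risk measures}

\subsection{Random SRM of unknown type}

Let $Q$ be the law of the random spectrum. A \emph{question} is a pair $(X,X')$ of bounded random losses.

\begin{assumption}\label{ass:answer}
The answer to the $i$th question $(X_i,X_i')$ is $\one\{\rho_{\sigma_i}(X_i)>\rho_{\sigma_i}(X_i')\}$, where $\sigma_i\sim Q$ is unobserved and independent of the question and of the past.
\end{assumption}

This assumption is in force throughout. A \emph{procedure} asks $n$ questions, possibly adaptively and at random, and returns a distribution $\hat Q$ of spectra. For a class $\cQ$ of laws, let
\[
R_n(\cQ):=\inf_{\text{procedures}}\ \sup_{Q\in\cQ}\E\,\dl(\hat Q,Q).
\]
Every step-like function $\lambda$ on $[0,1)$ is the difference of two non-decreasing step-like functions with the same breakpoints. After a common shift and scaling, these are the quantile functions of two lotteries with outcomes in $[0,1]$. Since $\int\sigma=1$, we can therefore observe
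\begin{equation}\label{eq:halfspace}
\one\Big\{\int_0^1\lambda(t)\sigma_i(t)\,dt>c\Big\}
\end{equation}
with one question, for any step-like $\lambda$ and any $c\in\R$.

\begin{definition}
Fix $A\ge2$, $q>1$ and $b\in(0,1]$. Let $\fS^\uparrow$ be the set of non-decreasing spectra with $\|\sigma\|_q\le A$. Let $\fS^b$ be the set of spectra, monotone or not, with $|\sigma(t)-\sigma(t')|\le A|t-t'|^b$. We write $\fS$ for either set, with the convention that $b=1$ when $\fS=\fS^\uparrow$. A \emph{type of dimension $m$} is a map $s\mapsto\sigma(\cdot,s)$ from $[0,1]^m$ to $\fS$ such that
\[
\|\sigma(\cdot,s)-\sigma(\cdot,s')\|_1\le A\|s-s'\|_\infty .
\]
The class $\cQ_m(\fS)$ consists of the laws of $\sigma(\cdot,s)$, over all such types and all distributions of $s$. The class $\cQ^N$ consists of the laws on $\fS^\uparrow$ with at most $N$ atoms.
\end{definition}

We write $R_n^{\rm known}(m,\fS)$ for the supremum, over types of dimension $m$, of the minimax error when the type is given and only the distribution of $s$ is unknown.

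\begin{example}
The four families of \cite[Example 2.1]{LTX22} are types in $\fS^\uparrow$ for suitable $A$ and $q$, once their parameters are restricted as follows and rescaled.
\begin{itemize}
\item[(i)] $\mathrm{CVaR}_\alpha$ with $\alpha\le\alpha_0<1$. The spectrum is bounded, and it is Lipschitz in $\alpha$ with modulus $2/(1-\alpha_0)$.
\item[(ii)] Wang's spectrum $r(1-t)^{r-1}$ with $r\in[r_0,1]$, $0<r_0<1$. It is bounded in $\mathscr{L}^q$ for $q<1/(1-r_0)$ and Lipschitz in $r$ with modulus $2/r_0$.
\item[(iii)] Gini's spectrum $1-s+2st$ with $s\in[0,1]$.
\item[(iv)] Convex combinations of the mean and the measures in (i), for which $m=2$.
\end{itemize}
\end{example}

\subsection{Step-like approximation}\label{sec:step}

From now on $n$ is large. Let $\Lambda:=\ln^2n$, and choose $M=2^J$ and breakpoints $t_0,\dots,t_M$ as follows.
\begin{itemize}
\item For $\fS^\uparrow$, $M$ is the largest power of two not exceeding $\sqrt n$, and $t_i=1-(1+\beta)^{-i}$ with $\beta:=\Lambda/M\le1$.
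\item For $\fS^b$, $M$ is the largest power of two not exceeding $n^{1/(2mb+1)}$, and $t_i=i/M$.
\end{itemize}
In both cases $M^{1+b}\le n$. For integrable $f$ and $i\in[M]$, put $v_i(f):=\int_{t_{i-1}}^{t_i}f$.

For $0\le j<J$, let $\cI_j$ be the partition of $[M]$ into $2^j$ consecutive blocks of equal size. These blocks are the \emph{nodes}, and $j(I)$ is the level of the node $I$. The left and right halves of $I$ are $I^-$ and $I^+$. They are called its \emph{children} if they are nodes, that is, if $j(I)<J-1$. Define
\[
H_I:=\one_{I^+}-\one_{I^-}\in\R^M,\qquad c_I(f):=\langle v(f),H_I\rangle .
\]
For any vector $c=(c_I)$, let $f[c]$ be the step-like function which vanishes on $[t_M,1)$ and satisfies
\[
v(f[c])=M^{-1}\one+\sum_Ic_IH_I/\#I .
\]
Then $\|f[c]-f[c']\|_1\le\|c-c'\|_1$. Let $\sigma[c]$ minimize, to within $1/n$, the $\mathscr{L}^1$-distance to $f[c]$ among the step-like spectra with these breakpoints. For $\fS^\uparrow$ we also require $\sigma[c]$ to be non-decreasing. This minimization is a linear program.

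\begin{proposition}\label{prop:haar}
For all large $n$ and all $\sigma\in\fS$, the following statements hold.
\begin{itemize}
\item[(i)] $|c_I(\sigma)|\le\Lambda2^{-j(I)}$ for every node $I$, and $\sum_{I\in\cI_j}|c_I(\sigma)|\le\Lambda2^{-bj}$ for every $j$.
\item[(ii)] $\|\sigma[c]-\sigma\|_1\le2\|c-c(\sigma)\|_1+8\Lambda M^{-b}$ for every $c$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $v=v(\sigma)$ and $\bar v:=\int_{t_M}^1\sigma$. Let $\bar\sigma$ be obtained by averaging $\sigma$ over each cell, including $[t_M,1)$ if it is non-empty. The vectors $\one$ and $H_I$ form an orthogonal basis of $\R^M$, and $\sum_iv_i=1-\bar v$. Hence $\|f[c(\sigma)]-\bar\sigma\|_1=2\bar v$. Since $\bar\sigma$ is feasible in the definition of $\sigma[c]$,
\begin{equation}\label{eq:recon}
\|\sigma[c]-\sigma\|_1\le2\|f[c]-\bar\sigma\|_1+\|\bar\sigma-\sigma\|_1+\frac1n
\le2\|c-c(\sigma)\|_1+4\bar v+\|\bar\sigma-\sigma\|_1+\frac1n .
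\end{equation}
For $\fS^b$ we have $|c_I(\sigma)|\le A2^{-(1+b)j(I)}$, $\bar v=0$ and $\|\bar\sigma-\sigma\|_1\le AM^{-b}$. Both statements follow once $\Lambda\ge A$.

For $\fS^\uparrow$, the $i$th cell has length $\beta(1-t_i)$. Monotonicity gives $v_i\le(1+\beta)v_{i+1}$ and $v_M\le\beta\bar v$. Therefore
\[
\sum_{i<M}|v_{i+1}-v_i|=v_M-v_1+2\sum_{i<M}(v_i-v_{i+1})_+\le\beta\bar v+2\beta(1-\bar v)\le2\beta .
\]
Each $|c_I(\sigma)|$ is at most $\#I/2$ times the variation of $v$ on $I$. Thus $\sum_{I\in\cI_j}|c_I(\sigma)|\le M2^{-j}\beta$, which is (i). Next,
\[
\|\bar\sigma-\sigma\|_1\le\beta\sum_{i=1}^M(1-t_i)\big(\sigma(t_i)-\sigma(t_{i-1})\big)+2\bar v\le\beta+2\bar v,
\]
because $\sigma\ge\sum_i(\sigma(t_i)-\sigma(t_{i-1}))\one_{[t_i,1)}$. Finally $1-t_M\le e^{-\Lambda/2}$, so H\"older's inequality gives $\bar v\le Ae^{-(1-1/q)\Lambda/2}\le1/n$ for large $n$. Now (ii) follows from \eqref{eq:recon}.
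\end{proof}

\section{Construction of the nominal distribution}

\subsection{Learning a distribution of small dimension}\label{sec:local}

We first solve the problem which arises at a single node. In this subsection $n\ge3$ is arbitrary, $d\ge3$ is odd, and $\mathbb{B}$ is the closed ball of radius $B>0$ about the origin of $\R^d$. Let $L:=\lceil d\ln n\rceil$. The symbol $\lesssim$ hides a factor $L^{Cd}$. For $0\le l\le l_0:=\lceil\log_2n\rceil$, define
\[
\delta_l:=2^{-l}B,\qquad G_l:=\frac{\delta_l}{L}\mathbb{Z}^d,\qquad\varphi_l(x):=e^{-|x|^2/(2\delta_l^2)},\qquad g_l^P(y):=\int\varphi_l(x-y)P(dx).
\]

\begin{proposition}\label{prop:multi}
Let $\Theta:=(\sqrt{2\pi}L)^d$. For all $x\in\R^d$ and all $l$,
\begin{equation}\label{eq:sums}
\sum_{y\in G_l}\varphi_l(x-y)\le2\Theta,\qquad\sum_{y\in G_l,\ |x-y|>L\delta_l}\varphi_l(x-y)\lesssim\frac1n .
\end{equation}
For all $P,P'\in\mathscr{P}(\mathbb{B})$,
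\begin{gather}
\sum_l\delta_l\sum_{y\in G_l}|g_l^P(y)-g_l^{P'}(y)|\lesssim\dl(P,P'),\label{eq:easy}\\
\dl(P,P')\lesssim\frac Bn+\sum_l\delta_l\sum_{y\in G_l}\big(g_l^P(y)-g_l^{P'}(y)\big)_+ .\label{eq:hard}
\end{gather}
\end{proposition}

The proof is a Gaussian computation and is given in Appendix \ref{app:multi}.

We use the following design. Draw $\omega$ uniformly from the unit sphere. Independently, draw $t\in[0,B]$ with density $1/w(t)$, where
\begin{equation}\label{eq:design}
w(t):=(t+B/n)\ln(n+1).
\end{equation}
Then observe $Y=\one\{\langle\omega,x\rangle>t\}$ for a new sample $x\sim P$. We say that a finite set $\cC$ has \emph{size $(N,T)$} if it has at most $N$ points and a spanning tree of total length at most $T$.

\begin{proposition}\label{prop:local}
From $n$ independent copies of $(\omega,t,Y)$ one can compute, in $(nL^d)^C$ operations, a finitely supported $\hat P\in\mathscr{P}(\mathbb{B})$ with the following property. For every $P\in\mathscr{P}(\mathbb{B})$ and every $\cC\subset\R^d$ of size $(N,T)$,
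\[
\E\,\dl(\hat P,P)\lesssim\epsilon+\sqrt{\frac{N(T+B)r}{n}},\qquad\text{where }\ \epsilon:=\int\dist(x,\cC)\,dP,\quad r:=\int|x|\,dP+\frac Bn .
\]
\end{proposition}

An operation is an arithmetic operation or comparison on reals, an evaluation of an elementary function, or a uniform random draw. The estimator does not know $\cC$ or $r$. It is essential below that $r$ may be much smaller than $B$.

\begin{proof}
Write $g_l=g_l^P$. Since $r\ge B/n$, terms of order $B/n$ are absorbed by the claimed bound. In particular, we may ignore events of probability $O(1/n)$.

\textbf{Step 1. Estimating one value.} Let $R$ be the norm of a standard Gaussian vector in $\R^d$, and let $\psi(t):=\E\cos(Rt)$. Then $\E_\omega\psi(\langle\omega,x\rangle)=e^{-|x|^2/2}$. As $d$ is odd, $\psi$ is an explicit polynomial times $e^{-t^2/2}$. If $p_R$ is the density of $R$, Plancherel's identity gives
\[
\int_\R\psi'(t)^2dt=\pi\int_0^\infty u^2p_R(u)^2du=\frac{\pi\,\Gamma(d+1/2)}{2^{d-1}\Gamma(d/2)^2}\le d!\,.
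\]
Fix $l$ and $y$, and put $f_\omega(t):=\psi((t-\langle\omega,y\rangle)/\delta_l)$. We have $f_\omega(-t)=f_{-\omega}(t)$, so the symmetry of $\omega$ gives, for $x\in\mathbb{B}$,
\[
\varphi_l(x-y)=\E_\omega f_\omega(\langle\omega,x\rangle)=\varphi_l(y)+2\,\E_\omega\int_0^Bf_\omega'(t)\one\{\langle\omega,x\rangle>t\}\,dt .
\]
Hence $W:=\varphi_l(y)+2w(t)f_\omega'(t)Y$ has mean $g_l(y)$. By Markov's inequality, $w(t)P(\langle\omega,x\rangle>t)\le r\ln(n+1)$. Therefore
\[
\mathrm{Var}(W)\le4\,\E_\omega\int_0^Bw(t)P(\langle\omega,x\rangle>t)f_\omega'(t)^2dt\lesssim\frac r{\delta_l}.
\]
Split the observations into $V=\lceil Cd\ln(Ln)\rceil$ groups of size $\lfloor n/V\rfloor$. (If $n<V$, then $B\lesssim B/n$ and any output will do.) Let $\tilde g_l(y)$ be the median of the group means of $W$. By the inequalities of Chebyshev and Hoeffding, its error is $\lesssim\sqrt{r/(n\delta_l)}$ with probability at least $1-e^{-V/8}$. There are at most $(l_0+1)(9L^2n)^d$ pairs $(l,y)$ with $y\in G_l$ and $|y|\le2LB$. For a suitable constant in $V$, the bound thus holds for all of them with probability at least $1-1/n$.

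The variable $w(t)Y$ lies in $[0,2B\ln(n+1)]$. Its mean is $\frac12\E|\omega_1|\int|x|\,dP$, and $1/d\le\E|\omega_1|\le1$. Let $\hat r$ be its sample mean plus $B/n$. Bernstein's inequality gives $r\lesssim\hat r\lesssim r$ with probability at least $1-1/n$. Put
\[
\tau_l:=L^{C_0d}\sqrt{\hat r/(n\delta_l)}\ge1/n,
\]
where $C_0$ is a large absolute constant. We may assume from now on that
\begin{equation}\label{eq:good}
|\tilde g_l(y)-g_l(y)|\le\tau_l\lesssim\sqrt{r/(n\delta_l)}\qquad\text{for all }l\text{ and all }y\in G_l\text{ with }|y|\le2LB.
\end{equation}

\textbf{Step 2. Finding the large values.} Only points with $|y|\le2LB$ are examined. At level $0$, examine all such points of $G_0$. At level $l+1$, examine those points of $G_{l+1}$ which are within $\delta_l$ of a point kept at level $l$. A point examined at level $l$ is \emph{kept} if $\tilde g_l(y)>2\tau_l$. Set $\hat g_l=\tilde g_l$ on the kept points and $\hat g_l=0$ on the rest of $G_l$.

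A kept point has $g_l(y)>\tau_l\ge1/n$. By \eqref{eq:sums}, at most $2\Theta n$ points are kept at each level. If this number is exceeded, which requires \eqref{eq:good} to fail, we stop and return the point mass at $0$.

We claim that every $y\in G_l$ with $g_l(y)>3\tau_l$ is kept. Such a point satisfies $|y|\le B+L\delta_l\le2LB$, because $e^{-L^2/2}\le1/n$. This settles the case $l=0$. For $y\in G_{l+1}$, let $y'$ be a nearest point of $G_l$, so that $|y-y'|\le\delta_l/2$. From $|x-y'|^2\le2|x-y|^2+\delta_l^2/2$ we get $g_l(y')\ge e^{-1/4}g_{l+1}(y)$. Since $\tau_{l+1}=\sqrt2\,\tau_l$ and $\sqrt2\,e^{-1/4}>1$, the claim follows by induction. Consequently
\begin{equation}\label{eq:thr}
|\hat g_l(y)-g_l(y)|\le\min\{g_l(y),3\tau_l\}\qquad\text{for all }y\in G_l .
\end{equation}

\textbf{Step 3. Summing the errors.} A walk around the spanning tree shows that $\cC$ is covered by $N_l\le\min\{N,1+2T/\delta_l\}$ balls of radius $\delta_l$. Hence $\lesssim N_l$ points of $G_l$ lie within $(L+1)\delta_l$ of $\cC$. By \eqref{eq:sums}, the sum of $g_l$ over the remaining points is
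\[
\lesssim1/n+P(\dist(x,\cC)>\delta_l)\le1/n+\epsilon/\delta_l .
\]
Since $N_l^2\delta_l\le2N(T+B)$, the bounds \eqref{eq:good} and \eqref{eq:thr} give
\begin{equation}\label{eq:err}
\mathcal{E}:=\sum_l\delta_l\sum_{y\in G_l}|\hat g_l(y)-g_l(y)|\lesssim\epsilon+\sqrt{N(T+B)r/n}.
\end{equation}

\textbf{Step 4. Fitting a distribution.} Let $\mathcal{L}$ consist of the origin and the projections onto $\mathbb{B}$ of all kept points. Let $\hat P$ minimize
\[
\Phi(\mu):=\sum_l\delta_l\sum_{y\in G_l}\big(\hat g_l(y)-g_l^\mu(y)\big)_+
\]
over $\mu\in\mathscr{P}(\mathcal{L})$, to within $B/n$. Only kept points contribute to $\Phi$. It is a convex function on a simplex with Lipschitz constant $\lesssim B$ for the $\ell^1$-norm, so the subgradient method needs $(nL^d)^C$ operations. The same bound holds for Steps 1 and 2.

If $x\in\mathbb{B}$ and $\dist(x,\mathcal{L})>\delta_l$, then a point $y\in G_l$ nearest to $x$ is not kept, and $\varphi_l(x-y)\ge1/2$. Thus $P(\dist(x,\mathcal{L})>\delta_l)\le2\sum_y|\hat g_l(y)-g_l(y)|$. Let $P'$ be the image of $P$ under a nearest point map onto $\mathcal{L}$. As $\dist(x,\mathcal{L})\le B$,
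\[
\dl(P,P')\le\delta_{l_0}+\sum_{l\ge1}\delta_lP(\dist(x,\mathcal{L})>\delta_l)\le B/n+2\mathcal{E}.
\]
By \eqref{eq:easy}, $\Phi(\hat P)\le\Phi(P')+B/n\lesssim\mathcal{E}+B/n$. By \eqref{eq:hard}, $\dl(P,\hat P)\lesssim B/n+\mathcal{E}+\Phi(\hat P)$. Together with \eqref{eq:err}, this completes the proof.
\end{proof}

\subsection{Design of the questionnaire}

We return to the setting of Section \ref{sec:step}. Let
\[
k:=2\Big\lceil\sqrt{\ln n/\ln\ln n}\Big\rceil,\qquad d:=3k+1 .
\]
For each node $I$, draw a vector $a_I\in\R^k$. All entries are independent standard Cauchy variables. Define the linear maps
\[
\zeta_I(f):=\sum_{I'\subseteq I}c_{I'}(f)a_{I'}\in\R^k,\qquad u_I(f):=\big(c_I(f),\zeta_I(f),\zeta_{I^-}(f),\zeta_{I^+}(f)\big)\in\R^d .
\]
The sum runs over nodes, so $\zeta_{I^\pm}=0$ when $I$ has no children. We have
\begin{equation}\label{eq:ubound}
|u_I(f)|\le2\sum_{I'\subseteq I}(1+|a_{I'}|)\,|c_{I'}(f)|.
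\end{equation}
By Proposition \ref{prop:haar}(i), every $\sigma\in\fS$ satisfies
\[
|u_I(\sigma)|\le B_I:=2\Lambda\sum_{I'\subseteq I}(1+|a_{I'}|)2^{-j(I')}.
\]

\begin{algo}\label{alg}\
\begin{enumerate}
\item \emph{Questions.} For each node $I$, ask $n_I:=\lfloor n/(J2^{j(I)})\rfloor$ questions $\one\{\langle\omega,u_I(\sigma)\rangle>t\}$. The pairs $(\omega,t)$ follow the design \eqref{eq:design} with $(B_I,n_I)$ in place of $(B,n)$.
\item \emph{Local estimates.} Compute the estimate $\hat P_I$ of the law of $u_I(\sigma)$ given by Proposition \ref{prop:local}.
\item \emph{Gluing.} If $I'$ is a child of $I$, then both $\hat P_I$ and $\hat P_{I'}$ have a marginal which represents $\zeta_{I'}$. Compute an optimal coupling of these two marginals. Generate vectors $\hat u_I\sim\hat P_I$ from the root downwards as follows. Given $\hat u_I$, use the coupling to draw the $\zeta_{I'}$-block of $\hat u_{I'}$. Then draw the rest of $\hat u_{I'}$ from $\hat P_{I'}$, conditionally on that block.
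\item \emph{Output.} Let $\hat c_I$ be the first coordinate of $\hat u_I$. Generate $n$ independent copies of $\sigma[\hat c]$ and return their empirical distribution $\hat Q$.
\end{enumerate}
\end{algo}

There are at most $n$ questions, and all are drawn before any answer is seen. They have the form \eqref{eq:halfspace}, with at most $M+1$ outcomes per lottery. Since $\lceil d\ln n\rceil^d=n^{o(1)}$, the algorithm uses $n^C$ operations. For $\fS^\uparrow$ it depends only on $n$.

\subsection{Error bound}

The next result needs no assumption on the type. It compares $Q$ with an arbitrary finite set of spectra, which the algorithm does not know.

\begin{theorem}\label{thm:oracle}
There is an absolute constant $C$ such that the following holds for $n\ge n_0$, where $n_0$ depends on $(A,q)$ for $\fS^\uparrow$ and on $(A,b,m)$ for $\fS^b$. Let $Q\in\mathscr{P}(\fS)$, let $\cC\subset\fS$ have size $(N,T)$ in $\mathscr{L}^1$ with $N\le n$, and let $\epsilon:=\int\dist(\sigma,\cC)\,dQ$. Then the output of Algorithm \ref{alg} satisfies
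\[
\E\,\dl(\hat Q,Q)\le e^{C\sqrt{\ln n\ln\ln n}}\left(\epsilon+M^{-b}+\sqrt{\frac{N(1+T)M^{1-b}}{n}}\right).
\]
\end{theorem}

\begin{proof}
Here $\lesssim$ hides a factor $e^{C\sqrt{\ln n\ln\ln n}}$. This covers the factor in Proposition \ref{prop:local}, fixed powers of $\ln n$, and $\kappa:=n^{4/k}$. Let $\pi$ be a nearest point map onto $\cC$, and let $Q'$ be the image of $Q$ under $\pi$. Write $\|c\|_I:=\sum_{I'\subseteq I}|c_{I'}|$.

\textbf{Step 1. The summaries.} Let $\cG$ be the event that all entries of all $a_I$ are at most $n^3$ in absolute value and that
\begin{equation}\label{eq:embed}
\|c(\sigma-\sigma')\|_I\le\kappa\,|\zeta_I(\sigma-\sigma')|\qquad\text{for all nodes }I\text{ and all }\sigma,\sigma'\in\cC .
\end{equation}
The coordinates of $\zeta_I(f)$ are independent Cauchy variables of scale $\|c(f)\|_I$. Each inequality in \eqref{eq:embed} therefore fails with probability at most $\kappa^{-k}=n^{-4}$. Hence $\Prob(\cG^c)\le MN^2n^{-4}+kMn^{-3}\le2/n$. Since $\dl\le2$ for laws of spectra, we may ignore $\cG^c$.

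Write $\E_\cG[\,\cdot\,]:=\E[\one_\cG\,\cdot\,]$. The bound on the entries gives $\E_\cG|a_I|\le Ck\ln n$. By \eqref{eq:ubound}, for every fixed $f$ and every $j$,
\begin{equation}\label{eq:add}
\E_\cG\sum_{I\in\cI_j}|u_I(f)|\lesssim\sum_{j'\ge j}\sum_{I\in\cI_{j'}}|c_I(f)|\le J\|f\|_1 .
\end{equation}

\textbf{Step 2. The sum of the local errors.} Fix a spanning tree of $\cC$ of length at most $T$. Let $T_I$ be the sum of $|u_I(\sigma-\sigma')|$ over its edges $\{\sigma,\sigma'\}$, and put
\[
\epsilon_I:=\int|u_I(\sigma-\pi\sigma)|\,dQ,\qquad r_I:=\int|u_I(\sigma)|\,dQ+\frac{B_I}{n_I}.
\]
Let $P_I'$ be the law of $u_I(\sigma)$ under $Q'$, and let $\eta_I:=\dl(\hat P_I,P_I')$. We apply Proposition \ref{prop:local} to the set $u_I(\cC)$, conditionally on $a=(a_I)$. With the triangle inequality, this gives
\[
\E[\eta_I\mid a]\lesssim\epsilon_I+\sqrt{N(T_I+B_I)r_I/n_I}.
\]
By \eqref{eq:add}, the definition of $B_I$ and Proposition \ref{prop:haar}(i),
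\[
\E_\cG\sum_{I\in\cI_j}\epsilon_I\lesssim\epsilon,\qquad
\E_\cG\sum_{I\in\cI_j}(T_I+B_I)\lesssim1+T,\qquad
\E_\cG\sum_{I\in\cI_j}r_I\lesssim2^{-bj}+\frac{2^j}{n}\lesssim2^{-bj}.
\]
The last inequality uses $M^{1+b}\le n$. Since $1/n_I\lesssim2^j/n$ on level $j$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:eta}
\E_\cG\sum_I\eta_I\lesssim\sum_{j<J}\left(\epsilon+\sqrt{\frac{N(1+T)2^{(1-b)j}}{n}}\right)\lesssim\epsilon+\sqrt{\frac{N(1+T)M^{1-b}}{n}} .
\end{equation}

\textbf{Step 3. The gluing.} Condition on $a$, on the questions and on the answers, and suppose that $\cG$ holds. Let $\E'$ denote the conditional expectation. Using an optimal coupling of $\hat P_I$ and $P_I'$, attach to each $\hat u_I$ a spectrum $\sigma^I\in\cC$ with law $Q'$ such that
\[
\E'|\hat u_I-u_I(\sigma^I)|=\eta_I .
\]
The spectra attached to different nodes need not be equal.

Let $I'$ be a child of $I$. The two marginals coupled by the algorithm are within $\eta_I$ and $\eta_{I'}$, respectively, of the law of $\zeta_{I'}(\sigma)$ under $Q'$. The $\zeta_{I'}$-blocks of $\hat u_I$ and $\hat u_{I'}$ therefore have expected distance at most $\eta_I+\eta_{I'}$. Both $\sigma^I$ and $\sigma^{I'}$ belong to $\cC$, so \eqref{eq:embed} applies and gives
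\begin{equation}\label{eq:edge}
\E'\|c(\sigma^I-\sigma^{I'})\|_{I'}\le\kappa\,\E'|\zeta_{I'}(\sigma^I-\sigma^{I'})|\le2\kappa(\eta_I+\eta_{I'}).
\end{equation}
By the triangle inequality,
\[
\|\hat c-c(\sigma^I)\|_I\le|\hat c_I-c_I(\sigma^I)|+\sum_{I'\text{ child of }I}\Big(\|c(\sigma^I-\sigma^{I'})\|_{I'}+\|\hat c-c(\sigma^{I'})\|_{I'}\Big).
\]
The recursive term has coefficient one, so the factor $\kappa$ is paid only once. We unfold the recursion from the root $[M]$ and use \eqref{eq:edge}. Each node has at most three neighbours in the tree, and hence
\begin{equation}\label{eq:glue}
\E'\|\hat c-c(\sigma^{[M]})\|_1\le(1+6\kappa)\sum_I\eta_I .
\end{equation}

\textbf{Step 4. Conclusion.} Attach a spectrum $\sigma^{[M]}$ independently to each of the $n$ copies of $\hat c$, and let $Q_n'$ be the empirical law of these spectra. Then
\[
\E'\dl(Q_n',Q')\le\sum_{\sigma\in\cC}\sqrt{Q'(\{\sigma\})/n}\le\sqrt{N/n},\qquad\dl(Q',Q)\le\epsilon .
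\]
By Proposition \ref{prop:haar}(ii) and \eqref{eq:glue}, $\E'\dl(\hat Q,Q_n')\le2(1+6\kappa)\sum_I\eta_I+8\Lambda M^{-b}$. The theorem now follows from \eqref{eq:eta}.
\end{proof}

\section{Optimal rates of elicitation}

\subsection{Lower bounds}

Let $\chi(t):=\sin(2\pi t)/(2\pi)$ on $[0,1]$ and $\chi:=0$ elsewhere. For an integer $D\ge1$, a number $0<h\le D^{-b}$ and $x\in[-1,1]^D$, define
\begin{equation}\label{eq:family}
\sigma_x(t):=\frac12+t+h\sum_{l=1}^Dx_l\,\chi(Dt-l+1).
\end{equation}
The last term has mean zero, and its increments are at most $h\min\{D|t-t'|,1\}\le|t-t'|^b$. Thus $\sigma_x$ is a spectrum bounded by $2$ and belongs to $\fS^b$. If $h\le1/D$, it also belongs to $\fS^\uparrow$. Moreover,
\begin{equation}\label{eq:famdist}
\|\sigma_x-\sigma_{x'}\|_1=\frac h{\pi^2D}\|x-x'\|_1 .
\end{equation}
We write $\kl(p,p')$ for the Kullback--Leibler divergence between two Bernoulli laws, and we use the bound $\kl(p,p')\le(p-p')^2/(p'(1-p'))$.

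In the first lower bound the distribution of $s$ is known, so the whole difficulty lies in the type.

\begin{proposition}[Unknown type]\label{prop:fano}
There is $c=c(m,b)>0$ such that, for all large $n$ and every procedure, some $Q\in\cQ_m(\fS)$ satisfies
\[
\Prob\Big(\dl(\hat Q,Q)>c\,(n\ln n)^{-1/(2m+1/b)}\Big)\ge\frac12 .
\]
\end{proposition}

\begin{proof}
Let $K:=\lceil(256\,n\ln n)^{1/(2m+1/b)}\rceil$, $N:=K^m$, $D:=\lfloor K^{1/b}\rfloor$ and $h:=1/(mK)$. Let $s$ be uniform on the $N$ points of the grid $\{0,\frac1{K-1},\dots,1\}^m$. Assign to these points independent uniform vectors $\theta_1,\dots,\theta_N\in\{-1,1\}^D$. Their multilinear interpolation $x(s)\in[-1,1]^D$ is $2mK$-Lipschitz for the maximum norms. By \eqref{eq:famdist}, $s\mapsto\sigma_{x(s)}$ is a type. The resulting law $Q_\theta$ gives mass $1/N$ to each $\sigma_{\theta_i}$.

\textbf{Step 1. The information in the answers.} Let $\mathcal{T}$ be the transcript, including the random choices of the procedure, and let $\mathsf{I}$ denote mutual information. As the $\theta_i$ are independent,
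\[
\mathsf{I}(\theta;\mathcal{T})\le\sum_{i=1}^N\mathsf{I}(\theta_i;\mathcal{T}\mid\theta_{-i}).
\]
The $i$th term is at most the expected divergence of the law of $\mathcal{T}$ given $\theta$ from any reference law which depends only on $\theta_{-i}$.

For a given question, let $S$ be the number of states which answer $1$, and let $S_{-i}$ be the same count without state $i$. The true answer has mean $p=S/N$. In the $i$th reference law we give it mean $p_i$, the projection of $S_{-i}/(N-1)$ onto $[N^{-2},1-N^{-2}]$. We bound $\sum_i\kl(p,p_i)$ for $N\ge4$. By symmetry we may assume $S\le N/2$.
\begin{itemize}
\item If state $i$ answers $0$, then $\kl(p,p_i)\le2/N^2$. For $S=0$ this is immediate. For $S\ge1$ we have $p_i=S/(N-1)\le2/3$ and $p_i-p=p_i/N$.
\item If state $i$ answers $1$ and $S=1$, then $\kl(p,p_i)=\kl(N^{-1},N^{-2})\le(\ln N)/N$.
\item If state $i$ answers $1$ and $S\ge2$, then $|p-p_i|\le1/N$ and $S/(2N)\le p_i\le1/2$. Hence $\kl(p,p_i)\le4/(NS)$.
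\end{itemize}
The sum is at most $(6+\ln N)/N$ for every question. The chain rule for the divergence gives
\begin{equation}\label{eq:info}
\mathsf{I}(\theta;\mathcal{T})\le n(6+\ln N)/N .
\end{equation}

\textbf{Step 2. The information required.} Let $\Omega$ be the event $\dl(\hat Q,Q_\theta)\le h/(4\pi^2)$. Suppose that $\theta$ and $\theta'$ both satisfy this inequality for the same $\hat Q$. An optimal coupling of $Q_\theta$ and $Q_{\theta'}$ is given by a permutation of the states. By \eqref{eq:famdist}, $\theta$ then differs from a permutation of $\theta'$ in at most $ND/4$ entries. If $\theta$ and $\hat Q$ were independent, Hoeffding's inequality would therefore bound the probability of $\Omega$ by
\[
N!\,e^{-ND/8}\le e^{-ND/16},
\]
since $D\ge16\ln N$ for large $n$. The data processing inequality, applied to $\one_\Omega$, gives
\[
\Prob(\Omega)\,ND/16\le\mathsf{I}(\theta;\mathcal{T})+\ln2 .
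\]
For large $n$ we have $N^2D\ge128\,n\ln n$ and $6+\ln N\le2\ln n$. By \eqref{eq:info}, $\Prob(\Omega)\le1/4+o(1)$. Hence $\Prob(\Omega\mid\theta)\le1/2$ for some $\theta$.
\end{proof}

In the next two bounds the spectra are known and only their probabilities are unknown.

\begin{proposition}[Known type]\label{prop:assouad}
There are constants $c_m>0$ and $c>0$ such that
\begin{itemize}
\item[(i)] $R_n^{\rm known}(m,\fS)\ge c_m\,n^{-1/(2m+1)}$;
\item[(ii)] $R_n(\cQ^N)\ge cN/(\sqrt n\,\ln^2N)$ for $2\le N\le\sqrt n$.
\end{itemize}
\end{proposition}

\begin{proof}
We use Assouad's argument in the following form. Let $Q_\theta$, $\theta\in\{0,1\}^V$, be supported on a common set with pairwise distances at least $\delta$. Suppose that the total variation distance between $Q_\theta$ and $Q_{\theta'}$ is $w\|\theta-\theta'\|_1$. Let $\theta^i$ be $\theta$ with the $i$th entry changed. Suppose also that, for each question and each $\theta$, the answer probabilities satisfy
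\begin{equation}\label{eq:assouad}
\sum_{i=1}^V\kl(p_\theta,p_{\theta^i})\le\frac V{2n}.
\end{equation}
By the chain rule and Pinsker's inequality, the laws of the transcript under $\theta$ and $\theta^i$ have total variation distance at most $1/2$ on average over $i$. For uniform $\theta$, any estimate of $\theta$ thus has at least $V/4$ wrong entries in expectation. We apply this to the index of the $Q_\theta$ nearest to $\hat Q$ and conclude that the minimax error is at least $\delta wV/8$.

Part (i). Take the type $s\mapsto\sigma_s$ of \eqref{eq:family} with $D=m$ and $h=1/m$. Each question asks whether $s$ lies in a half-space. Put mass $2^{-m-1}$ on each vertex of $[0,1]^m$. Divide the cube into $V=K^m$ equal subcubes. In the $i$th one, put mass $w=1/(2V)$ at the centre if $\theta_i=0$, and at the centre shifted by $1/(4K)$ along the first axis if $\theta_i=1$. By \eqref{eq:famdist}, we may take $\delta=1/(4\pi^2m^2K)$.

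A half-space separates at most one of these pairs of points on each line parallel to the first axis, and so at most $K^{m-1}$ pairs in all. If it separates any pair, then both it and its complement contain a vertex. In that case $p_\theta(1-p_\theta)\ge2^{-m-2}$ for all $\theta$. The sum in \eqref{eq:assouad} is therefore at most $2^mK^{-m-1}$. The choice $K=\lceil(2^{m+1}n)^{1/(2m+1)}\rceil$ proves (i).

Part (ii). Let $D=\lceil\log_2N\rceil$, $h=1/D$ and $V=\lfloor N/2\rfloor$. Choose $V$ disjoint pairs of spectra $\sigma_x$ with $x\in\{0,1\}^D$, so that $\delta=1/(\pi D)^2$. Give the members of the $i$th pair the masses $(1\pm\gamma)/(2V)$, in the order determined by $\theta_i$, where $\gamma:=V/(4\sqrt n)\le1/2$. Then $w=\gamma/V$. If a question separates $j\ge1$ pairs, then $p_\theta(1-p_\theta)\ge j/(8V)$ for all $\theta$. The sum in \eqref{eq:assouad} is at most $8\gamma^2/V=V/(2n)$, and the minimax error is at least $\delta\gamma/8$.
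\end{proof}

\subsection{The minimax exponents}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:answer} hold. Fix an integer $m\ge1$ and numbers $A\ge2$, $q>1$ and $b\in(0,1]$. As $n\to\infty$,
\begin{itemize}
\item[(i)] $R_n(\cQ_m(\fS^\uparrow))=n^{-1/(2m+1)+o(1)}$;
\item[(ii)] $R_n(\cQ_m(\fS^b))=n^{-1/(2m+1/b)+o(1)}$;
\item[(iii)] $R_n(\cQ^N)=Nn^{-1/2+o(1)}$, uniformly in $2\le N\le\sqrt n$;
\item[(iv)] $R_n^{\rm known}(m,\fS)=n^{-1/(2m+1)+o(1)}$ for both $\fS=\fS^\uparrow$ and $\fS=\fS^b$.
\end{itemize}
Algorithm \ref{alg}, which is non-adaptive and uses polynomially many operations in $n$, attains the rates in (i)--(iii). In (i) and (iii) it needs no knowledge of $m$, $N$, $A$ or $q$.
\end{theorem}

\begin{proof}
The lower bounds follow from Propositions \ref{prop:fano} and \ref{prop:assouad}. We prove the upper bounds.

Parts (i) and (ii). Divide $[0,1]^m$ into $K^m$ equal subcubes, and let $\cC$ consist of the spectra at their centres. Joining adjacent centres shows that we may take
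\begin{equation}\label{eq:net}
N=K^m,\qquad T=AK^{m-1},\qquad\epsilon\le A/K .
\end{equation}
Choose $K=\lceil n^{1/(2m+1/b)}\rceil$, with $b=1$ in (i). Then $M^{-b}=O(1/K)$ and $M^{1-b}\le K^{1/b-1}$. Hence
\[
\frac{N(1+T)M^{1-b}}{n}=O\Big(\frac{K^{2m+1/b}}{nK^2}\Big)=O(K^{-2}),
\]
and Theorem \ref{thm:oracle} bounds the error by $n^{o(1)}/K$.

Part (iii). Apply Theorem \ref{thm:oracle} with $\cC$ equal to the support of $Q$, so that $\epsilon=0$ and $T\le2N$.

Part (iv). For $\fS^\uparrow$ the bound follows from (i). For $\fS^b$, take $\cC$ as in \eqref{eq:net} with $K=\lceil n^{1/(2m+1)}\rceil$. This set is now known. Use $M'=\lceil n^{1/b}\rceil$ equal cells, with cell masses $v_i$, and the single summary $\zeta(f):=\sum_iv_i(f)a_i$, where the $a_i\in\R^d$ have independent Cauchy entries. Spectra in $\fS^b$ are bounded by $1+A$, so $|\zeta(\sigma)|\le B:=(1+A)\sum_i|a_i|/M'$.

As in Step 1 of the proof of Theorem \ref{thm:oracle}, there is an event $\cG$ of probability at least $1-2/n$ on which all entries are at most $n^2M'$ in absolute value and
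\[
\|\sigma-\sigma'\|_1\le\kappa\,|\zeta(\sigma-\sigma')|+2A/n\qquad\text{for all }\sigma,\sigma'\in\cC .
\]
Moreover $\E_\cG B\le n^{o(1)}$ and $\E_\cG|\zeta(f)|\le n^{o(1)}\|f\|_1$. Spend all $n$ questions on the law of $\zeta(\sigma)$, and let $\hat P$ be the estimate. Let $P'$ be the law of $\zeta(\pi\sigma)$, with $\pi$ a nearest point map onto $\cC$. Proposition \ref{prop:local} and the Cauchy--Schwarz inequality give
\[
\E_\cG\,\dl(\hat P,P')\le n^{o(1)}\big(\epsilon+\sqrt{N(1+T)/n}\big)\le n^{o(1)}/K .
\]
Define $\hat Q$ by sending each atom of $\hat P$ to a member of $\cC$ with nearest summary. On $\cG$ we have $\dl(\hat Q,Q)\le2\kappa\,\dl(\hat P,P')+2A/n+\epsilon$, which proves (iv).
\end{proof}

\section{Optimal decision making with the elicited ambiguity set}

The output $\hat Q$ is a finitely supported law of step-like spectra, which is the form of nominal distribution used in \cite{LTX22}. Let $Q\in\cQ_m(\fS^\uparrow)$, and let $r_n=n^{-1/(2m+1)+o(1)}$ be the bound on the expected error obtained in the proof of Theorem \ref{thm:main}(i). For $\alpha\in(0,1)$, let $\mathfrak{Q}_n$ be the set of laws $\tilde Q$ of non-decreasing spectra with $\dl(\tilde Q,\hat Q)\le r_n/\alpha$.

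\begin{proposition}
For large $n$, with probability at least $1-\alpha$, we have $Q\in\mathfrak{Q}_n$ and
\[
\E_Q[\rho_\sigma(X)]\le\sup_{\tilde Q\in\mathfrak{Q}_n}\E_{\tilde Q}[\rho_\sigma(X)]\le\E_Q[\rho_\sigma(X)]+\frac{2r_n}{\alpha}\|X\|_\infty\qquad\text{for all bounded }X.
\]
\end{proposition}

\begin{proof}
Markov's inequality gives $\Prob(Q\in\mathfrak{Q}_n)\ge1-\alpha$. On this event every $\tilde Q\in\mathfrak{Q}_n$ is within $2r_n/\alpha$ of $Q$. The map $\sigma\mapsto\rho_\sigma(X)$ is $\|X\|_\infty$-Lipschitz on $\mathscr{L}^1$, and the inequalities follow.
\end{proof}

On the same event, for any loss function with $|f(z,\xi)|\le\Psi$, a solution of the DR-ARSRM problem
\[
\min_{z\in Z}\ \sup_{\tilde Q\in\mathfrak{Q}_n}\E_{\tilde Q}\big[\rho_\sigma(f(z,\xi))\big]
\]
is $2\Psi r_n/\alpha$-optimal for the true ARSRM. By Proposition \ref{prop:fano}, a ball of polynomially smaller radius cannot contain $Q$ with probability above $1/2$ throughout $\cQ_m(\fS^\uparrow)$. We do not claim that the rate is optimal for the ARSRM alone, which depends on $Q$ only through the mean spectrum.

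\section{Extensions}

The lotteries in Algorithm \ref{alg} have many outcomes, whereas the elicitation scheme tested in \cite{LTX22} uses at most two. We finish by determining when small lotteries identify a finite RSRM at all. The counting argument is the classical one for null designs \cite{FrP83}.

\begin{proposition}\label{prop:size}
Let $K\ge2$, and consider the questions in which each lottery has at most $K$ outcomes. Their answer probabilities determine every $Q\in\cQ^N$, among all laws of spectra, if and only if $N<4^{K-1}$.
\end{proposition}

\begin{proof}
Let $U_p(\sigma):=\int_p^1\sigma$. A lottery with outcomes $x_1\le\dots\le x_K$ and cumulative probabilities $p_i$ has risk $x_1+\sum_{i<K}(x_{i+1}-x_i)U_{p_i}(\sigma)$. For any $p_1,\dots,p_{2K-2}$, the answer probabilities therefore determine the law of
\[
\sum_{i<K}a_iU_{p_i}-\sum_{i\ge K}a_iU_{p_i}\qquad\text{for all }a\in\R_+^{2K-2}.
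\]
The moment generating function of the bounded vector $(U_{p_i})$ is thus known on an orthant. By analyticity, the law of this vector is determined. We call such a law a marginal of order $2K-2$.

We claim that if all marginals of order $j$ of a non-zero signed measure $\Delta$ vanish, then its positive part cannot be carried by fewer than $2^j$ points. For $j=0$ the hypothesis says that the total mass is zero, and the claim is clear. For $j\ge1$, the support of $|\Delta|$ contains two points. The functions $U_p$ are continuous and separate points, so some set $\{U_p>c\}$ splits $\Delta$ into two non-zero parts. All marginals of order $j-1$ of each part vanish, and the claim follows by induction. If $Q'\ne Q$ has the same answer probabilities as $Q$, the claim applied to $\Delta=Q-Q'$ gives $N\ge4^{K-1}$.

Conversely, use \eqref{eq:family} with $D=2K-1$ and $h\le1/D$. Let $Q_+$ and $Q_-$ be uniform on the spectra $\sigma_x$, $x\in\{-1,1\}^D$, with $\prod_lx_l=1$ and $\prod_lx_l=-1$ respectively. Each has $4^{K-1}$ atoms. The difference of the two quantile functions in a question has at most $2K-2$ jumps, so it is constant on some interval $((l-1)/D,l/D)$. The answer then does not depend on $x_l$. Changing the sign of $x_l$ exchanges $Q_+$ and $Q_-$, so their answer probabilities agree.
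\end{proof}

In particular, two-outcome lotteries identify every law with three states, but not every law with four. For small $h$, both $Q_+$ and $Q_-$ belong to $\cQ_m(\fS)$, because their atoms lie on a short polygonal path. Hence the number of outcomes must grow with $n$ in any procedure which is consistent on this class.

\section{Concluding remarks}

We have determined the minimax exponents for learning an RSRM with a Lipschitz type when each comparison is answered in an independent state. For coherent spectra bounded in $\mathscr{L}^q$, the law of the spectrum can be learned in polynomial time, with the same worst-case exponent as if the type were given. For H\"older spectra of order $b<1$, learning the type is the harder part of the problem.

The results have limitations. The upper and lower bounds differ by a factor $e^{O(\sqrt{\ln n\ln\ln n})}$. The algorithm is designed for asymptotic analysis, and we have not tested it numerically. Its lotteries are large and, in the coherent case, involve very small tail probabilities. Proposition \ref{prop:size} shows that some growth in their size is unavoidable, but we do not know the least size compatible with the optimal exponents.

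\appendix
\section{Supplementary materials}

\subsection{Proof of Proposition \ref{prop:multi}}\label{app:multi}

\begin{proof}
Note that $L\ge\max\{4,d,\ln n\}$. Let $\gamma_v$ be the centred Gaussian density on $\R^d$ with standard deviation $v$ in each coordinate. Fix $l$, and put $\delta=\delta_l$ and $h=\delta/L$. By Poisson summation, $h^d\sum_{y\in G_l}\gamma_v(y-x)$ is a product of $d$ factors, each of which differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2v^2/h^2}$. For $v\ge\delta/\sqrt2$ this is at most $3e^{-\pi^2L^2}$. Hence
\begin{equation}\label{eq:poisson}
\Big|h^d\sum_{y\in G_l}\gamma_v(y-x)-1\Big|\le\frac1n\qquad\text{for all }x\text{ and all }v\ge\delta/\sqrt2 .
\end{equation}
Since $h^d\gamma_\delta=\varphi_l/\Theta$, the first bound in \eqref{eq:sums} follows. The choice $v=\sqrt2\,\delta$ gives $\sum_y\varphi_l(x-y)^{1/2}\lesssim1$. If $|x-y|>L\delta$, then $\varphi_l(x-y)^{1/2}\le e^{-L^2/4}\le1/n$, which gives the second bound in \eqref{eq:sums}. Also $|\nabla\varphi_l|\le\varphi_l^{1/2}/\delta$, so
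\[
\delta\sum_{y\in G_l}|\varphi_l(x-y)-\varphi_l(x'-y)|\lesssim|x-x'|.
\]
Integrating over an optimal coupling and summing over $l$ proves \eqref{eq:easy}.

For \eqref{eq:hard}, let $\Delta:=P-P'$ and $g_l^\Delta:=g_l^P-g_l^{P'}$. The identity
\[
\gamma_\delta(x-y)\gamma_\delta(y-z)=\gamma_{\sqrt2\delta}(x-z)\,\gamma_{\delta/\sqrt2}\big(y-(x+z)/2\big)
\]
and \eqref{eq:poisson} show that $\gamma_{\sqrt2\delta}(x-\cdot)$ is within $1/n$ in $\mathscr{L}^1(\R^d)$ of $\Theta^{-1}\sum_y\varphi_l(x-y)\gamma_\delta(y-\cdot)$. By \eqref{eq:poisson} we also have $|\sum_yg_l^\Delta(y)|\le2\Theta/n$. Therefore
\begin{equation}\label{eq:conv}
\|\Delta*\gamma_{\sqrt2\delta_l}\|_1\le\frac2n+\frac1\Theta\sum_{y\in G_l}|g_l^\Delta(y)|\le\frac4n+2\sum_{y\in G_l}\big(g_l^\Delta(y)\big)_+ .
\end{equation}
By Kantorovich duality it suffices to bound $\int f\,d\Delta$ for $1$-Lipschitz functions $f$ on $\R^d$ with $|f|\le B$. Put $f_l:=f*\gamma_{\sqrt2\delta_l}$. Then
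\[
f_l-f_{l-1}=(f-f*\gamma_{\sqrt6\delta_l})*\gamma_{\sqrt2\delta_l},\qquad\|f-f*\gamma_v\|_\infty\le v\sqrt d .
\]
Writing $f=f_0+\sum_{l=1}^{l_0}(f_l-f_{l-1})+(f-f_{l_0})$, we obtain
\[
\int f\,d\Delta\le\sqrt{6d}\sum_{l=0}^{l_0}\delta_l\|\Delta*\gamma_{\sqrt2\delta_l}\|_1+2\sqrt{2d}\,\delta_{l_0}.
\]
Since $\sum_l\delta_l\le2B$ and $\delta_{l_0}\le B/n$, \eqref{eq:conv} gives \eqref{eq:hard}.
\end{proof}

\end{document}
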